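# From Calibrated Scores to Exactly Fair Decisions: One Deferral Rule for All Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A score can be calibrated on every protected group and still yield unfair decisions. Canetti, Cohen, Dikkala, Ramnarayan, Scheffler and Smith showed that no general post-processing method equalizes predictive values. They restored parity among decided cases by deferring the others, and left open the fairness of the overall process and the case of intersecting groups. We answer both questions for *chains* of deferring classifiers, in which each deferral buys one more test. Suppose that the scores are calibrated, that no test changes the odds by more than a factor $R$, and that the evidence is conclusive in the limit. Then:

- One explicit group-blind rule decides every case and gives *exactly* the prescribed PPV and NPV, or alternatively FPR and FNR, in all groups at once. It needs no data about the population, and the groups may intersect arbitrarily. The result extends to any finite number of labels.
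- In every group, the rule consumes at most $R-1-\ln R$ nats more evidence than the best procedure tailored to that group with the same error rates at each initial score. For fixed targets, this overhead is optimal up to a constant factor.
- Neither assumption on the evidence can be dropped. If the evidence runs out at log-likelihood ratio $M$ and $R\le2$, the best achievable disparity is $\exp(-\Theta(M/(R-1)))$.

In statistical terms, we give a version of Wald's sequential test whose error probabilities are exact without any knowledge of the overshoot distribution.

## 1 Introduction

Two people who receive the same verdict would like it to mean the same thing. Two people in the same true condition would like to run the same risk of a wrong verdict. Applied to groups, the first demand is *predictive parity*: equal positive and negative predictive values (PPV and NPV). The second is *equalized odds*: equal false positive and false negative rates (FPR and FNR). When base rates differ, the two are incompatible outside degenerate cases [Cho17, KMR17].

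Even one of these guarantees is hard to provide broadly. A score can be calibrated on a large family of overlapping groups [HKRR18]. However, Canetti et al. [CCD+19] showed that calibration does not carry over to decisions. A common threshold generally gives unequal predictive values, and sometimes no post-processor equalizes them. Their remedy is to defer on some individuals. It uses group membership and each group's score distribution, it requires disjoint groups, and it covers only the people who are not deferred.

They also point to settings with a long sequence of deferring classifiers, such as successive medical tests or continuous monitoring of a video stream. In such a chain we can ask for much more:

> Is there one post-processing rule, fixed before anything is known about the population, that decides every case and is exactly fair to every group on which the scores are calibrated?

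The natural candidate defers until the score leaves a fixed interval. It fails because scores overshoot the endpoints, by different amounts in different groups. The resulting error rates can differ by a factor close to the likelihood ratio of a single test. Correcting for this appears to require knowing each group's distribution of test results. We show that it does not.

**Results: One rule for all groups.** Call a chain of scores *$R$-regular* on a group if it is calibrated there, no stage changes the odds by more than a factor $R$, and the score tends to 0 or 1. No stage is assumed to be error-free.

**Main Theorem** (Theorems 4.1 and 4.2, Corollary 4.1). *Fix $R>1$ and positive target values of FPR and FNR with sum less than 1. There is an explicit randomized rule, which reads only the individual's scores, with the following properties on every $R$-regular group.*

1. *It reaches a decision with probability one.*
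2. *Its FPR and FNR equal the targets exactly.*
3. *Under each label, it consumes at most $R-1-\ln R$ nats more evidence than any procedure with the same error rates given the initial score.*

*The same holds for targets $\mathrm{PPV}=p$ and $\mathrm{NPV}=1-q$, where $0<q<p<1$, provided that the initial scores lie in $(q,p)$.*

The rule keeps two thresholds. When the score comes within one step of a threshold, the rule either decides at once or moves that threshold one step away from the score. The probability of deciding is a cross-ratio of the score and the thresholds. If each test doubles or halves the odds, item 3 amounts to fewer than $4/3$ extra tests on average, however small the target errors are.

For any finite set of labels, a related rule realizes every strictly positive confusion matrix exactly (Theorem 5.1). So every error profile that a tailored procedure can give to one regular group can be given to all of them by a single rule.

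**Results: Matching limits.** A rule that is exactly fair for all $R$ simultaneously is uninformative. For a given $R$, an overhead of order $R-1-\ln R$ is unavoidable (Theorem 3.1). With bounded evidence, exact fairness is impossible, but the disparity can be made exponentially small in the available evidence, and no smaller (Theorems 3.2 and 4.3).

**Extensions and open problems.** For predictive parity we also treat miscalibrated scores. The disparity is bounded by a single calibration error, measured at the moment of decision, with no dependence on the number of stages (Theorem 4.4). We do not determine the best constant in the overhead, or the best disparity under bounded evidence when $R$ is large.

### 1.1 Related work

Post-processing for equalized odds goes back to Hardt, Price and Srebro [HPS16]. Optimal one-shot rules under predictive parity constraints are studied in [BHH22, ZDC22], and most recently by Benger and Ligett [BL26]. These rules are computed from the score distributions of disjoint groups. Hu et al. [HLRY23] treat general constrained objectives over disjoint groups. Globus-Harris et al. [GGJ+23] obtain approximate parity of error rates for intersecting groups, using group memberships, unlabeled data, and calibration on additional threshold functions. Our rule needs none of these, but it needs sequential evidence.

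Madras, Pitassi and Zemel [MPZ18] train deferring classifiers with the downstream decision maker in mind. Dwork and Ilvento [DI19] show that fairness can fail under composition. The closest model to ours is that of Noriega-Campero et al. [NBGP19], who acquire features until a confidence threshold is crossed and tune the thresholds or budgets empirically.

The rule with fixed thresholds is Wald's sequential probability ratio test [Wal45], which is optimal for i.i.d. observations [WW48]. Wald's formulas for its errors ignore overshoot, and the classical corrections are asymptotic and depend on the distribution [Sie85]. The closest technical work is by Fischer and Ramdas [FR24]. They avoid overshoot by truncating and rescaling each likelihood ratio, using its conditional distribution, and guarantee upper bounds on the errors. Parity requires equalities that hold for all distributions at once. We know of no earlier test with that property.

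Our analysis starts from Wald's no-overshoot formulas. Stopping rules driven by running extrema are familiar from Skorokhod embedding [AY79]. Maintaining an exact output probability through martingales is familiar from Bernoulli factories [LKPR11].

## 2 Preliminaries

An individual is drawn from a population and has a label $Y\in\{0,1\}$. A *group* $g$ is any event of positive probability concerning the individual. Groups may overlap, and there may be infinitely many.

### 2.1 Calibrated Chains

A *chain* is a sequence of scores $S_0,S_1,\ldots\in(0,1)$, where $S_t$ becomes available after $t$ deferrals. Write
$$o(s)=\frac{s}{1-s},\qquad L_t=\frac{o(S_t)}{o(S_0)},\qquad \ell_{t+1}=\frac{L_{t+1}}{L_t}.$$

**Definition 2.1.** On a group $g$, the chain is

- *calibrated* if $\Pr[Y=1\mid S_0,\ldots,S_t,\,g]=S_t$ for all $t$;
- *$R$-gradual* if $1/R\le\ell_t\le R$ for all $t\ge1$;
- *conclusive* if $S_t$ tends to 0 or 1 almost surely.

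If all three hold, we call $g$ *$R$-regular*.

For example, let $S_t$ be the posterior probability of $Y=1$ given the individual's attributes and first $t$ test results. This chain is calibrated on every group defined by those attributes. The tests may be dependent, and their quality may vary from person to person.

### 2.2 Rules and Group Fairness Measures

At stage $t$, a *rule* sees $S_0,\ldots,S_t$, tosses independent coins, and either defers or outputs a decision $\hat Y$. We write $\tau$ for the stage of the decision. A rule is not told the group. The four measures always refer to the overall process:
$$\mathrm{FPR}_g=\Pr[\hat Y=1\mid Y=0,g],\qquad \mathrm{FNR}_g=\Pr[\hat Y=0\mid Y=1,g],$$
$$\mathrm{PPV}_g=\Pr[Y=1\mid \hat Y=1,g],\qquad \mathrm{NPV}_g=\Pr[Y=0\mid \hat Y=0,g].$$

Once a group is fixed, $P_y$ and $E_y$ denote probability and expectation given $g$, $S_0$ and $Y=y$. Let $\mathcal F_t$ consist of the scores and coins up to the end of stage $t$.

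**Fact 2.1.** *On a calibrated group, given $\mathcal F_t$, the law of $S_{t+1}$ under $P_1$ has density $\ell_{t+1}$ with respect to its law under $P_0$. In particular,*
$$E_0[\ell_{t+1}\mid\mathcal F_t]=1,\qquad E_1[1/\ell_{t+1}\mid\mathcal F_t]=1 .$$

*Proof.* By Bayes' rule, the two laws have densities $S_{t+1}/S_t$ and $(1-S_{t+1})/(1-S_t)$ with respect to the conditional law of $S_{t+1}$ in $g$. Their ratio is $\ell_{t+1}$. ∎

### 2.3 The Cost of Deferring

The *evidence consumed* under each label is the expected total Kullback–Leibler divergence of the tests that are run:
$$J_1=E_1\sum_{t<\tau}E_1[\ln\ell_{t+1}\mid\mathcal F_t],\qquad J_0=E_0\sum_{t<\tau}E_0[-\ln\ell_{t+1}\mid\mathcal F_t].$$
If the tests are i.i.d. given the label, with divergence $I_y$ each, then $J_y=I_y\,E_y\tau$. The summands are nonnegative, so $J_1=\lim_tE_1\ln L_{t\wedge\tau}$ on a gradual chain.

Let $d(x\|z)=x\ln\frac xz+(1-x)\ln\frac{1-x}{1-z}$. The following is Wald's bound.

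**Fact 2.2.** *On a calibrated gradual group, any procedure that decides almost surely, with $P_0[\hat Y=1]=\alpha$ and $P_1[\hat Y=0]=\beta$, has $J_1\ge d(1-\beta\|\alpha)$ and $J_0\ge d(1-\alpha\|\beta)$. This includes procedures designed for that group.*

*Proof.* The quantity $E_1\ln L_{t\wedge\tau}$ is the divergence between the two laws of the transcript up to stage $t\wedge\tau$. Apply the data processing inequality to the event $\{\tau\le t,\hat Y=1\}$ and let $t\to\infty$. The other label is symmetric. ∎

For targets $\alpha,\beta>0$ with $\alpha+\beta<1$, *Wald's thresholds* are
$$A_*=\frac{\beta}{1-\alpha},\qquad B_*=\frac{1-\beta}{\alpha}.$$
Every pair $0<A_*<1<B_*$ arises in this way, from $\alpha=(1-A_*)/(B_*-A_*)$ and $\beta=A_*(1-\alpha)$. Throughout,
$$c(R)=R-1-\ln R,\qquad \kappa=1/(R-1).$$

## 3 The Limits of Group-Blind Chains

All groups in this section have base rate $1/2$ and $S_0=1/2$. For $0<a<1<b$, the *$(a,b)$-test* has outcome $\ell\in\{a,b\}$, with
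$$P_0[\ell=b]=x:=\frac{1-a}{b-a},\qquad P_1[\ell=b]=bx,\qquad P_1[\ell=a]=a(1-x).$$
We define a group by specifying which test is run after each history of outcomes. By Bayes' rule, the scores $S_t=L_t/(1+L_t)$ are then calibrated.

**Example 3.1 (Fixed thresholds fail).** Defer until $L_t\ge9$ or $L_t\le1/9$. A group with $(1/\sqrt3,\sqrt3)$-tests stops at $9$ or $1/9$, and both of its error rates are $1/10$. A group with $(1/2,2)$-tests stops at $16$ or $1/16$, and both of its error rates are $1/17$. All four measures differ between these two 2-regular groups.

Our lower bounds compare groups that differ in a single test. Fix a rule and a *default* way of continuing any history. For a history $v$, let $\phi_v$ be the probability that the rule outputs 1 at some stage when it is fed $v$ followed by default tests under label 0. Define $\psi_v$ in the same way under label 1.

**Lemma 3.1.** *Suppose that $g$ and $g'$ run the same tests except after the history $v$. There $g$ continues by default, while $g'$ runs the $(a,b)$-test and then continues by default. If the rule decides almost surely on both groups, then*
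$$\mathrm{FPR}_{g'}-\mathrm{FPR}_g=P_0(v)\big[x\phi_{vb}+(1-x)\phi_{va}-\phi_v\big],$$
$$\mathrm{FNR}_{g}-\mathrm{FNR}_{g'}=P_1(v)\big[xb\,\psi_{vb}+(1-x)a\,\psi_{va}-\psi_v\big].$$

*Proof.* Paths that do not begin with $v$ contribute equally in the two groups. On the remaining paths, condition on the outcome that follows $v$. ∎

### 3.1 Steps must be bounded, and the bound has a price

Call a rule *$R$-exact for $(\alpha,\beta)$* if, on every $R$-regular group with $S_0=1/2$, it decides almost surely with FPR $\alpha$ and FNR $\beta$.

Any two groups can be placed side by side in one population. So a rule that always decides and equalizes FPR and FNR across $R$-regular groups is $R$-exact for some pair. The same holds if it equalizes PPV and NPV with $\mathrm{PPV}+\mathrm{NPV}\ne1$, since these values and the base rate determine the error rates.

**Theorem 3.1.**

*(a) If a rule is $R$-exact for $(\alpha,\beta)$ for every $R$, then $\alpha+\beta=1$. That is, its decision is independent of the label.*

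*(b) For all $\alpha,\beta>0$ with $\alpha+\beta<1$, there is $\gamma>0$ such that the following holds for every $R>1$. Every rule that is $R$-exact for $(\alpha,\beta)$ has*
$$J_1\ge d(1-\beta\|\alpha)+\gamma\,c(R)$$
*on some $R$-regular group with i.i.d. tests.*

The idea is that exactness forces $\phi$ to be an affine function of the next outcome. Since $\phi$ is a probability, a wide range of possible outcomes forces a small slope.

*Proof.* Fix $1<r<R$, and let the default be i.i.d. $(1/r,r)$-tests. Let $v$ be a history of the default group. Changing one test preserves conclusiveness. So by Lemma 3.1, for $a\in\{1/R,1/r\}$ and $b\in\{r,R\}$, the points $(a,\phi_{va})$, $(1,\phi_v)$ and $(b,\phi_{vb})$ are collinear. All five points therefore lie on one line. Call its slope $\lambda_v$.

Let $h_v$ be the probability that the rule has output 1 by the end of $v$, and $w_v$ the probability that it is still undecided. The values $\phi_v$ and $\phi_{v\ell}$ all lie in $[h_v,h_v+w_v]$. Hence
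$$|\lambda_v|\le\frac{w_v}{R-1/R}.\tag{1}$$

Let $V_t$ be the history after $t$ tests in the default group. Since $E_1\ell-1=(r-1)^2/r$,
$$E_1\phi_{V_t}-\alpha=\frac{(r-1)^2}{r}\sum_{u<t}E_1\lambda_{V_u}.\tag{2}$$
The left side tends to $1-\beta-\alpha$, because $E_1h_{V_t}\to1-\beta$ and $E_1w_{V_t}\to0$.

For (a), note that $\lambda_v$ is determined by the default outcomes, so it does not depend on $R$. Letting $R\to\infty$ in (1) gives $\lambda_v=0$. Then (2) gives $\alpha+\beta=1$.

For (b), we have $\sum_uE_1w_{V_u}=E_1\tau$, and each test has divergence $\frac{r-1}{r+1}\ln r$. So (1) and (2) give
$$J_1\ge(1-\alpha-\beta)\Big(R-\frac1R\Big)\frac{r\ln r}{r^2-1}.$$
The last fraction tends to $1/2$ as $r\downarrow1$. Since $c(R)\le R$, this proves (b) for all $R$ above some $R_0(\alpha,\beta)$.

Now suppose $R\le R_0$. Let $\theta=(\ln B_*)/(k+\frac12)$, where $k\ge0$ is the least integer that makes $\theta\le\ln R$. Then
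$$\theta\ge\min\{2\ln B_*,\tfrac13\ln R\}=\Omega(\ln R).$$
Consider i.i.d. $(e^{-\theta},e^\theta)$-tests. We may assume $E_1\tau<\infty$, so that $J_1=E_1\ln L_\tau$ by Wald's identity.

Set $T=B_*$ if $\hat Y=1$ and $T=A_*$ otherwise. Then $E_1\ln T=d(1-\beta\|\alpha)$ and $E_1[T/L_\tau]=E_0T=1$. With $X=\ln(L_\tau/T)$, it follows that
$$J_1-d(1-\beta\|\alpha)=E_1\big[X+e^{-X}-1\big].$$
The integrand is nonnegative. When $\hat Y=1$ we have $|X|\ge\theta/2$, because $\ln L_\tau\in\theta\mathbb Z$. So the expectation is $\Omega(\theta^2)$. Finally, $c(R)=O(\ln^2R)$ for $R\le R_0$. ∎

### 3.2 Bounded evidence leaves a disparity

Say that a chain *reaches level $M$* if almost surely $|\ln L_t|\ge M$ for some $t$.

**Theorem 3.2.** *Let $1<R\le2$, $M>0$ and $n=\lceil4M/(R-1)\rceil$. There is a finite family of calibrated, $R$-gradual groups, each reaching level $M$, with the following property. If a rule decides almost surely, and its FPR and FNR each vary by at most $\epsilon$ across the family, then in every group of the family*
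$$|1-\mathrm{FPR}-\mathrm{FNR}|\le2\cdot42^{\,n}\,\epsilon .$$

Once the evidence has run out, the rule behaves identically under the two labels. We carry this fact back to the start of the chain by quadratic extrapolation.

*Proof.* Put $a=1/R$ and $b_j=1+j(R-1)/3$. For $j=1,2,3$, let test $j$ be the $(a,b_j)$-test. Its upward outcome has probability at least $1/(R+1)\ge1/3$ under either label. The default is to run test 1 until $|\ln L|\ge M$, and then keep the score constant.

Identify a word $v\in\{1,2,3\}^k$ with the history $b_{v_1},\ldots,b_{v_k}$. Call it *open* if the product of these outcomes is less than $e^M$. Since $\ln b_1\ge(R-1)/4$, open words have length less than $n$.

The group $g_v$ runs tests $v_1,\ldots,v_k$ in order. It switches to the default after the first downward outcome or at the end of the word. Our family consists of $g_\emptyset$ and all $g_{vj}$ with $v$ open.

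Apply Lemma 3.1 to $g_v$ and $g_{vj}$, using $P_y(v)\ge3^{-|v|}$ and $x\ge1/3$. Writing $\pm z$ for an error of magnitude at most $z$, we obtain
$$\phi_{vj}=\phi_v+\frac{b_j-1}{1-a}(\phi_v-\phi_{va})\pm3^{|v|+1}\epsilon,$$
$$b_j\psi_{vj}=\psi_v+\frac{b_j-1}{1-a}(\psi_v-a\psi_{va})\pm3^{|v|+1}\epsilon .$$

Let $G_v=\psi_v-\phi_v$. Subtract $b_j\le2$ times the first equation from the second. This gives
$$b_jG_{vj}=Q(j)\pm3^{|v|+2}\epsilon,$$
where $Q$ is a polynomial of degree at most two with $Q(0)=G_v$. Every such polynomial satisfies $Q(0)=3Q(1)-3Q(2)+Q(3)$. Therefore
$$|G_v|\le14\max_j|G_{vj}|+63\cdot3^{|v|}\epsilon .$$

If $vj$ is not open, the score is constant from then on, so $G_{vj}=0$. Unrolling the recursion gives $|G_\emptyset|\le63\,\epsilon\sum_{k<n}42^k$. Now $G_\emptyset$ is the value of $1-\mathrm{FPR}-\mathrm{FNR}$ in $g_\emptyset$, and its value in any other group is within $2\epsilon$ of this. The bound follows. ∎

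## 4 Post-Processing Calibrated Chains with Receding Thresholds

Section 3 shows that an exact rule needs bounded steps and unbounded evidence. We now show that these suffice.

**Definition 4.1 (Receding threshold rule).** The parameters are $R$ and targets $\alpha,\beta>0$ with $\alpha+\beta<1$. The targets may be functions of $S_0$. Start with $A=A_*$ and $B=B_*$. At each stage $t=0,1,\ldots$, put $L=L_t$ and do the following.

1. Let $B'=\max\{B,RL\}$. Output 1 with probability
$$f^+=\frac{(L-A)(B'-B)}{(B-A)(B'-L)}.$$
Otherwise replace $B$ by $B'$.
2. Let $A'=\min\{A,L/R\}$. Output 0 with probability
$$f^-=\frac{(B-L)(A-A')}{(B-A)(L-A')}.$$
Otherwise replace $A$ by $A'$.
3. Defer.

After a deferral we have $A\le L/R$ and $B\ge RL$. So on an $R$-gradual chain, $A\le L\le B$ holds at all times, and no threshold is ever overshot. Expanding the products gives
$$1-f^+=\frac{(B-L)(B'-A)}{(B-A)(B'-L)},\qquad 1-f^-=\frac{(L-A)(B-A')}{(B-A)(L-A')}.\tag{3}$$
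In particular, $f^+$ and $f^-$ are probabilities.

For instance, take $R=2$ and $\alpha=\beta=1/10$. Along the path $L=1,2,4,8$, the rule defers three times. At $L=8$ it outputs 1 with probability $497/640$, and otherwise moves its upper threshold from 9 to 16. By the next theorem, both groups of Example 3.1 now have error rates exactly $1/10$.

### 4.1 Equalizing error rates or predictive values

**Theorem 4.1.** *On every $R$-regular group, the receding threshold rule decides almost surely, and*
$$P_0[\hat Y=1]=\alpha,\qquad P_1[\hat Y=0]=\beta .$$

We first bound the probability of remaining undecided. Along a given score path, the thresholds after a deferral at stage $t$ are
$$B_t=\max\Big\{B_*,\,R\max_{u\le t}L_u\Big\},\qquad A_t=\min\Big\{A_*,\,\min_{u\le t}L_u/R\Big\}.$$

**Lemma 4.1.** *On every $R$-gradual path, the probability over the coins that $\tau>t$ is at most*
$$\frac{B_*}{B_*-A_*}\left(\frac{B_*}{B_t}\cdot\frac{A_t}{A_*}\right)^{\kappa}.$$

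*Proof.* Let $w$ be the probability of being undecided, and follow the larger quantity $wB/(B-A)$.

Suppose that Step 1 moves the threshold, and put $x=B'/B=RL/B$. By (3), the quantity is multiplied by
$$\frac{1-L/B}{1-L/B'}=\frac{R-x}{R-1}=1-\kappa(x-1)\le x^{-\kappa}.$$
Suppose that Step 2 moves the threshold, and put $x=A/A'=RA/L$. The factor is then $(L-A)/(L-A')=(R-x)/(R-1)$, which is again at most $x^{-\kappa}$. The product of these bounds telescopes. ∎

*Proof of Theorem 4.1.* On a conclusive chain $B_t/A_t\to\infty$. So $\tau<\infty$ almost surely by Lemma 4.1.

While the rule is undecided, define
$$\phi=\frac{L-A}{B-A},\qquad\psi=\frac BL\,\phi,\qquad\text{so that}\qquad1-\psi=\frac AL\,(1-\phi).\tag{4}$$
After the decision, set $\phi=\psi=\hat Y$. Both numbers always lie in $[0,1]$. Initially $\phi=\alpha$ and $\psi=1-\beta$. We check that $\phi$ is a martingale under $P_0$ and that $\psi$ is a martingale under $P_1$. Primes denote values after a threshold has moved.

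*A new score arrives.* The thresholds stay fixed. The quantity $\phi$ is affine in $L$, and $\psi$ is affine in $1/L$. By Fact 2.1, their respective conditional expectations are unchanged.

*Step 1.* By (3), $(1-f^+)(1-\phi')=1-\phi$. Multiplying by $A/L$ gives $(1-f^+)(1-\psi')=1-\psi$. Since an output sets both numbers to 1, both expectations are unchanged.

*Step 2.* By (3), $(1-f^-)\phi'=\phi$. Multiplying by $B/L$ gives $(1-f^-)\psi'=\psi$. Since an output sets both numbers to 0, both expectations are unchanged.

Both martingales are bounded and eventually equal $\hat Y$. Hence $E_0\hat Y=\alpha$ and $E_1\hat Y=1-\beta$. ∎

With constant targets, Theorem 4.1 gives equalized odds. For predictive parity, we start everyone at the same two thresholds on the score scale.

**Corollary 4.1.** *Let $0<q<p<1$, and suppose that $q<S_0<p$. Run the rule with $A_*=o(q)/o(S_0)$ and $B_*=o(p)/o(S_0)$. Then $\mathrm{PPV}_g=p$ and $\mathrm{NPV}_g=1-q$ on every $R$-regular group $g$.*

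*Proof.* Condition on $g$ and $S_0$. By Theorem 4.1, a false positive has probability $(1-S_0)\alpha>0$, and a true positive has probability
$$S_0(1-\beta)=S_0B_*\alpha=o(p)\,(1-S_0)\alpha .$$
The ratio $o(p)$ does not depend on $S_0$, so it survives averaging over $S_0$. Thus $\mathrm{PPV}_g=p$. Likewise, $S_0\beta=o(q)(1-S_0)(1-\alpha)$ gives $\mathrm{NPV}_g=1-q$. ∎

When $S_0$ is the group's base rate, the condition $q<S_0<p$ is necessary, because the base rate is a weighted average of PPV and $1-\mathrm{NPV}$ [CCD+19].

### 4.2 The cost of exactness

**Theorem 4.2.** *On every $R$-regular group, the receding threshold rule satisfies*
$$J_1\le d(1-\beta\|\alpha)+c(R),\qquad J_0\le d(1-\alpha\|\beta)+c(R).$$

By Fact 2.2, this is within $c(R)$ of every competing procedure, under both labels at once. By Theorem 3.1(b), the overhead has the right order. For $(1/2,2)$-tests, it is at most $c(2)/(\frac13\ln2)<4/3$ tests.

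The proof uses a potential that adds the evidence already collected to Wald's bound on the evidence still needed. Its expectation grows only when a threshold moves, and we charge this growth to the probability of deciding at that moment.

*Proof.* Let $W=\ln L+d(\psi\|\phi)$, frozen at $\ln L_\tau$ after the decision. Initially $W=d(1-\beta\|\alpha)$. By (4), before the decision we have
$$W=\psi\ln B+(1-\psi)\ln A .$$
A new score therefore leaves the $P_1$-expectation of $W$ unchanged.

Suppose that Step 1 moves the threshold, with $x=B'/B$ and $B'=RL$. By (4), $f^+=\psi(x-1)/(R-1)$. The expected value of $W$ after the step is
$$f^+\ln L+(\psi-f^+)\ln B'+(1-\psi)\ln A .$$
So its expected increase is
$$\psi\ln x-f^+\ln R\le\psi(x-1)-f^+\ln R=f^+c(R).$$

Suppose that Step 2 moves the threshold, with $x=A/A'$ and $A'=L/R$. By (4), $f^-=(1-\psi)(1-1/x)/(1-1/R)$. The expected value of $W$ after the step is
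$$f^-\ln L+\psi\ln B+(1-\psi-f^-)\ln A' .$$
So its expected increase is
$$f^-\ln R-(1-\psi)\ln x\le f^-\Big(\ln R-1+\frac1R\Big)\le f^-c(R).$$
Here we used $\ln x\ge1-1/x$ and $2\ln R\le R-1/R$.

The expected sum of $f^+$ and $f^-$ over all executed steps is the probability of deciding, which is at most 1. Hence, for every $t$,
$$E_1\ln L_{t\wedge\tau}\le E_1W_t\le d(1-\beta\|\alpha)+c(R),$$
where $W_t$ is the potential at the end of stage $t$. Letting $t\to\infty$ bounds $J_1$.

Exchanging the labels replaces $(L,A,B)$ by $(1/L,1/B,1/A)$ and interchanges Steps 1 and 2. We bounded each step separately, so the same argument bounds $J_0$. ∎

### 4.3 When the evidence runs out

The *truncated rule* follows Definition 4.1 through the first stage at which $|\ln L_t|\ge M$. If it would defer at that stage, it outputs $\mathbf 1[L_t>1]$ instead. Let $M_*=\max\{\ln B_*,\ln(1/A_*)\}$.

**Theorem 4.3.** *On every calibrated, $R$-gradual group that reaches level $M$, the truncated rule has $P_0[\hat Y=1]$ and $P_1[\hat Y=0]$ within*
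$$\frac{B_*}{B_*-A_*}\exp\Big(-\frac{M-M_*}{R-1}\Big)$$
*of $\alpha$ and $\beta$, respectively.*

*Proof.* At the truncation stage, $B_t/A_t\ge e^{M-M_*}B_*/A_*$. By Lemma 4.1, the displayed quantity bounds the probability of a forced decision on every path. Stop the martingales $\phi$ and $\psi$ at the end of that stage. Their respective expectations are still $\alpha$ and $1-\beta$, and both equal $\hat Y$ unless the decision is forced. ∎

Fix the targets, and let $R\le2$ and $M$ be sufficiently large. Theorems 3.2 and 4.3 together show that the least worst-case disparity in error rates, among rules that come close to the targets, is $\exp(-\Theta(M/(R-1)))$.

### 4.4 When the scores are miscalibrated

Consider the rule of Corollary 4.1. Its *final record* $H$ consists of the decision, the score $S_\tau$, and the two thresholds in force at that moment, expressed as scores. The calibration error of the final record on $g$ is
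$$\Delta_g=E\Big[\,\big|E[Y\mid H,g]-S_\tau\big|\ \Big|\ g\Big].$$
Put $\mu=(p+q)/2$. We assume that a single step from $\mu$ cannot leave $[q,p]$. That is, $R\,o(q)\le o(\mu)\le o(p)/R$.

**Theorem 4.4.** *Suppose that the chain is $R$-gradual and conclusive on $g$, with $q<S_0<p$. With no calibration assumption,*
$$|\mathrm{PPV}_g-p|\le\frac{2\Delta_g}{\Pr[\hat Y=1\mid g]},\qquad|\mathrm{NPV}_g-(1-q)|\le\frac{2\Delta_g}{\Pr[\hat Y=0\mid g]},$$
*whenever the denominators are positive.*

*Proof.* Write $s,a,b,a',b'$ for the scores corresponding to $L,A,B,A',B'$. The map from $L$ to $s$ is a Möbius transformation, and $f^+$ and $f^-$ are cross-ratios. So their formulas, and (3), also hold in the new variables. We always have $a\le q$ and $b\ge p$. By the assumption on $\mu$, the rule outputs 1 only when $s>\mu$, and 0 only when $s<\mu$.

Condition on $Y=y$ and on the whole score path, so that only the coins are random. Define
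$$F=\begin{cases}(b-p)\dfrac{y-a}{b-a}&\text{while undecided,}\\[2mm](s-p)\dfrac{y-a}{s-a}&\text{upon output 1,}\\[2mm](b-p)\dfrac{y-s}{b-s}&\text{upon output 0,}\end{cases}$$
and freeze $F$ after the output. It starts at 0, is bounded, and does not change when a new score arrives.

Each step also preserves its expectation. The required identity is affine in $y$, so it suffices to check it at two real values of $y$. Put $\pi=(s-a)/(b-a)$.

- *Step 1.* At $y=a$, all terms vanish. At $y=s$, by (3), the identity reads $\pi(b-p)=f^+(s-p)+(\pi-f^+)(b'-p)$. This is the definition of $f^+$.
- *Step 2.* At $y=b$, all values of $F$ equal $b-p$. At $y=s$, the identity follows from $(1-f^-)\pi'=\pi$.

The rule decides almost surely by Lemma 4.1, so the final value of $F$ has mean zero. At the decision,
$$\hat Y(y-p)-F=C\,(y-s),\qquad C=\begin{cases}(p-a)/(s-a)&\text{if }\hat Y=1,\\-(b-p)/(b-s)&\text{if }\hat Y=0.\end{cases}$$
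In the first case $0\le C\le(p-q)/(\mu-q)=2$. In the second, $|C|\le1$. Since $C$ is a function of $H$,
$$\big|E[\hat Y(Y-p)\mid g]\big|=\big|E[C\,(Y-S_\tau)\mid g]\big|\le2\Delta_g .$$
This is the bound for PPV. Exchanging the labels gives the bound for NPV. ∎

## 5 Arbitrary Labels and Outputs

Now let $Y\in\{1,\ldots,m\}$, and let each $S_t$ be a strictly positive probability vector. Call a group *$R$-regular* if, on that group:

- $\Pr[Y=y\mid S_0,\ldots,S_t]=S_t(y)$ for all $y$ and $t$;
- every ratio $S_t(j)/S_t(y)$ changes by at most a factor $R$ per stage;
- $S_t(Y)\to1$ almost surely.

As in Fact 2.1, the ratio $S_t(j)/S_t(y)$ is a martingale under $P_y$.

**Theorem 5.1.** *Let $K_1,\ldots,K_m$ be distributions on a finite output set $D$, with $|D|\ge2$ and all entries at least $\epsilon>0$. They, and $\epsilon$, may depend on $S_0$. There is a rule, depending only on $K$ and $R$, that on every $R$-regular group decides almost surely and satisfies*
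$$P_y[\hat Y=\cdot\,]=K_y\qquad\text{for all }y.$$

*Suppose in addition that the tests are i.i.d. given the label. Let $I_y>0$ be the least drift under $P_y$ of the walks $\ln(S_t(y)/S_t(j))$, $j\ne y$. Then, with the tests, $R$ and $D$ fixed,*
$$E_y\tau\le(1+o(1))\frac{\ln(1/\epsilon)}{I_y}\qquad\text{as }\epsilon\to0 .$$

Positivity is necessary. The laws $P_y$ are equivalent at each finite stage, so an output that is possible under one label is possible under all.

The delay is optimal to first order when $D$ is the label set and all error probabilities are $\Theta(\epsilon)$. To see this, apply Fact 2.2 to $y$ and the label $j$ that attains $I_y$, with the event $\{\hat Y=y\}$.

The rule maintains one distribution for each label, called its *row*. Row $y$ starts at $K_y$ and evolves as a $P_y$-martingale. The rule stops when all rows coincide.

*Proof.* **Alarms.** An *alarm for $y$*, started at stage $u$ with parameter $\rho\in(0,1)$, watches the process
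$$Z^y_t=\frac1{m-1}\sum_{j\ne y}\frac{S_t(j)/S_t(y)}{S_u(j)/S_u(y)}.$$
This is a $P_y$-martingale that starts at 1 and grows by at most a factor $R$ per stage. From stage $u$ on, the alarm runs Step 1 of Definition 4.1 on $Z^y$, with $A=0$ and initially $B=1/\rho$. It *rings* when that step would output 1.

Let $\xi=Z^y/B$ before the alarm rings, and $\xi=1$ afterwards. The calculations for $\phi$ in Theorem 4.1 and for Step 1 in Lemma 4.1 remain valid with $A=0$. They give two properties.

1. The process $\xi$ is a $[0,1]$-valued $P_y$-martingale starting at $\rho$. Hence the alarm rings with $P_y$-probability at most $\rho$.
2. Given the score path, the alarm is still silent after stage $t$ with probability at most $(\rho Z^y_t)^{-\kappa}$.

To *move row $y$* from its current value $Q$ toward a distribution $T$, start an alarm for $y$ and let the row be
$$\xi\,T+(1-\xi)\,\frac{Q-\rho T}{1-\rho}.$$
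This is a $P_y$-martingale. It starts at $Q$ and equals $T$ once the alarm rings. If $\rho T\le Q/2$ entrywise, it is always a distribution with entries at least $\min\{\min T,\frac12\min Q\}$.

**The rule.** A *round with parameter $\epsilon$* begins with all entries of all rows at least $\epsilon$. Within a stage, alarms are processed one at a time. The round has two phases.

- *Phase 1.* Move every row toward the uniform distribution, with $\rho=\epsilon/2$. End the phase as soon as $m-1$ alarms have rung. Let $j$ be the remaining label, and freeze its row at its current value $T$.
- *Phase 2.* Move every other row from the uniform distribution toward $T$, with $\rho=1/(2|D|)$. If all these alarms ring, output a sample from $T$. If before that the process $Z^j$, restarted at the beginning of this phase, reaches $2/\epsilon$, then freeze all rows and begin a new round with parameter $\epsilon/2$.

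In both phases the entrywise condition holds, and all entries stay at least $\epsilon/2$. So the rule is well defined.

**Exactness.** Fix the true label $y$. For every $i\ne y$, we have $Z^i_t\to\infty$ almost surely, so any alarm for $i$ that is left running eventually rings. Phase 1 therefore ends. Phase 2 also ends: if $j=y$, its alarms eventually ring, and if $j\ne y$, then $Z^j\to\infty$.

By property 1, the event $j\ne y$ has probability at most $\epsilon/2$. If $j=y$, a restart has probability at most $\epsilon/2$, by the maximal inequality for nonnegative martingales. So each round leads to another with conditional probability at most $\epsilon\le1/2$, and the rule decides almost surely.

Row $y$ is a bounded $P_y$-martingale that starts at $K_y$. It ends at the distribution from which the output is drawn. Hence $P_y[\hat Y=\cdot\,]=K_y$.

**Delay.** Let $N(x)$ be the number of stages until all the walks $\ln(S_t(y)/S_t(i))$, $i\neq y$, are simultaneously at least $x$ above their starting values. Put $\nu(x)=E_yN(x)$. The strong Markov property gives $\nu(x+x')\le\nu(x)+\nu(x')$. The increments are bounded and i.i.d., so Hoeffding's inequality gives $\nu(x)\le(1+o(1))x/I_y$.

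At time $N(x)$, we have $Z^i\ge e^x/m$ for all $i\ne y$. Consider alarms with parameter $\rho$ for these labels. By property 2, given the path, one of them is still silent after time $N(\ln(m/\rho)+k)$ with probability at most $me^{-\kappa k}$. The expected time until all have rung is therefore at most
$$\nu(\ln(m/\rho))+\sum_{k\ge0}me^{-\kappa k}\,\nu(1)\le\nu(\ln(1/\rho))+O(1).$$

So Phase 1 takes expected time at most $\nu(\ln(1/\epsilon))+O(1)$. Phase 2 takes expected time $O(1)$ if $j=y$. Otherwise it takes at most $\nu(\ln(2m/\epsilon))$, and this case has probability at most $\epsilon/2$.

The $k$-th restart occurs with probability at most $\epsilon^k$, and its round takes expected time $O(k+\ln(1/\epsilon))$. Summing over rounds gives $E_y\tau\le\nu(\ln(1/\epsilon))+O(1)$. ∎

No informative overall process with positive error rates can equalize all four measures when base rates differ. If we allow a final abstention, as in [CCD+19], Theorem 5.1 gives their four-way guarantee for all regular groups at once.

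**Corollary 5.1.** *Let labels be binary, with $S_0\in[s_-,s_+]\subset(0,1)$. Let $s_+-s_-<\delta<1$ and $\alpha,\beta\in(0,1)$. There is one rule that abstains on exactly a $\delta$ fraction of every $R$-regular group. On the remaining cases, all such groups have the same joint law of $(Y,\hat Y)$, with FPR $\alpha$ and FNR $\beta$.*

*Proof.* Put $b=s_-/(1-s_++s_-)$. Prescribe that a decision is made with probability $(1-\delta)b/S_0$ under label 1, and with probability $(1-\delta)(1-b)/(1-S_0)$ under label 0. Both numbers lie in $(0,1)$. Split each between the two decisions according to $\beta$ and $\alpha$, and assign the rest to abstention.

All entries are positive, so Theorem 5.1 applies. Multiplying the rows by $S_0$ and $1-S_0$ shows that the four cells of the confusion table do not depend on $S_0$ and sum to $1-\delta$. ∎

The range of $\delta$ cannot be extended below $s_+-s_-$. If two groups share a table of total mass $1-\delta$, their base rates differ by at most $\delta$.

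## 6 Interpreting the Chain Model

**What the first stage must provide.** The rule is group blind, but the scores may need protected attributes in order to be calibrated. All knowledge of the population resides in the first stage. That stage can also enforce graduality, at some loss of information. If it summarizes each test by one bit and flips the bit with probability $1/(R+1)$, the resulting posteriors are $R$-gradual for every group.

**Who is randomized.** The receding threshold rule outputs 1 only when the score is within one step of the original upper threshold or beyond it. The same is true of output 0 and the lower threshold. Nobody whose score is more than one step inside both thresholds is decided by a coin toss.

**Who waits.** Groups with less informative tests wait longer. Fact 2.2 shows that this is inherent in giving them the same error rates, and Theorem 4.2 bounds what our rule adds.

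**The role of the initial score.** The comparison in Theorem 4.2 is made at each value of $S_0$. A procedure that meets its targets only on average over $S_0$ may be faster. A rule that is fair to all regular groups has no such freedom, because restricting a regular group to a range of initial scores gives another regular group.
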